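# Sampling Kernel Surrogates for Model Predictive Control on a Square: for Wide Wendland Kernels, Padua Points Attain Half of the Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine where a smooth control-affine system on a square should be sampled to minimize the order of the proportional and uniform error bounds required by data-driven model predictive control. The surrogate interpolates exact samples at $d$ states. The kernel is a Wendland kernel of degree $k\ge1$ whose support radius exceeds the diameter of the square, or the corresponding Matérn kernel. Put $\sigma=k+3/2$. First, we show that the Padua grid yields the order $d^{-\sigma/2}$ and that an explicit graded grid yields $d^{-\sigma}$, both up to an arbitrarily small loss in the exponent. Second, we prove for a prevalent set of systems that the first exponent is exact and that no choice of points in the square improves the second. Finally, for every support radius, we show that the kernel Lebesgue constant of the Padua grid grows at least like $d^{k/2}$.

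## 1. Introduction

Model predictive control (MPC) relies on a prediction model, which is often learned from samples. Schimperna, Worthmann, Schaller, Bold and Magni [1] proved that MPC without terminal conditions still asymptotically stabilizes a cost controllable system in this situation. The horizon has to be long enough, the surrogate has to be uniformly Lipschitz, and its error has to be small both uniformly and in proportion to state and input. Moldenhauer et al. [2] made the admissible error independent of the horizon.

In [1], the error bounds are verified for kernel extended dynamic mode decomposition (kEDMD), building on [3, 4], and carried over to direct kernel interpolation. For exact samples, they depend on the sample points only through the fill distance. The planar simulation in [1] nevertheless uses a Padua grid, whose fill distance is larger than that of a uniform grid of the same size. The stated motive is its small Lebesgue constant, which is a theorem for *polynomial* interpolation [5]. We ask what the Padua grid achieves for a kernel surrogate, and what the best grid would achieve.

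The answer is decided at the boundary. Kernel interpolants can converge with twice the standard order [6, 7, 8], but only under hidden boundary conditions that smooth dynamics need not satisfy. For surface splines of integer order $m$, Johnson showed that the boundary can limit the $L^p$ order to $m+1/p$ [9], and that interpolation attains this order for $p\le2$ on smooth domains [10]. The closest earlier work is that of Hangelbroek [11], who recovers the order $2m$ on smooth domains by adding centres near the boundary. He uses an approximation scheme built from layer potentials instead of the interpolant. Boundary oversampling also improves exponential rates for infinitely smooth kernels [12]. For the kernels considered here, greedy point selection guarantees the uniform order $d^{-\sigma/2}$ up to logarithms [13].

Our main contribution is to find the exact exponents for the interpolant itself, in the maximum norm and on a domain with corners. We assume smooth planar dynamics, exact samples, and a wide Wendland kernel or a Matérn kernel. The table lists the exponents $a$ in error bounds of order $d^{-a}$.

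| | proportional error | uniform error | values for $k=1$ |
|---|---|---|---|
| bounds of [1] (finite smoothness) | $(\sigma-2)/2$ | $(\sigma-1)/2$ | $1/4$ and $3/4$ |
| Padua grid | $\sigma/2$ | $\sigma/2$ | $5/4$ |
| best grid in the square | $\sigma$ | $\sigma$ | $5/2$ |

The last two rows hold up to an arbitrarily small loss and are sharp for a prevalent set of systems in the sense of [14]. Our second contribution concerns stability. For every support radius, the Lebesgue constant of the Padua grid grows polynomially.

We borrow several tools from the analysis of elliptic problems: Savaré's difference quotients [15, 16], interior estimates in the manner of Nitsche and Schatz [17], weighted estimates of a discrete Green function [18], square-root mesh grading [19], and the transmission property [20]. The step that makes them effective at the boundary is the short identity (14) below.

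Section 2 fixes the setting and Section 3 derives pointwise bounds. Section 4 determines the convergence orders, Section 5 treats arbitrary support radii, and Section 6 concludes.

**Notation.** $\mathcal B_R(z)$ is a closed disc and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The norms of $H^s(\mathbb R^2)$ and $H^s(\Omega)$ are $\|\cdot\|_s$ and $\|\cdot\|_{s,\Omega}$, and $|\cdot|_{s,D}$ is the Slobodeckij seminorm on $D$. A cutoff *at scale $R$* satisfies $|\partial^\alpha\chi|\le C_\alpha R^{-|\alpha|}$. Constants in $\lesssim$ may depend on the kernel, the approximated function and fixed exponents. They never depend on the grid, on evaluation points or on length scales.

## 2. Surrogate model and sampling grids

Let $\Omega=[-1,1]^2$, and let $\mathbb U\subset\mathbb R^m$ be compact with $0$ in its interior. Consider
$$x^+=f(x,u)=g_0(x)+G(x)u,\qquad g_0(0)=0,$$
where the entries of $g_0$ and $G$ are smooth on $\Omega$. We regard each entry $g$ as an element of $C_c^\infty(\mathcal B_2(0))$.

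A *grid* is a set $\mathcal X\subset\Omega$ of $d$ points with $0\in\mathcal X$. We assume that $g_0$ and $G$ are known on $\mathcal X$, which corresponds to cluster radius zero in [1]. The surrogate $f^{\mathcal X}$ replaces each entry $g$ by its kernel interpolant $Sg=S_{\mathcal X}g$. This is the one-projection surrogate described at the end of [1, Section 4].

The stability theorem of [1] requires small constants in
$$|f(x,u)-f^{\mathcal X}(x,u)|\le\min\{c_x|x|+c_u|u|,\ \eta\}\qquad\text{on }\Omega\times\mathbb U.\tag{1}$$
Define
$$\mathcal E(g,\mathcal X)=\sup_{x\in\Omega\setminus\{0\}}\frac{|g(x)-Sg(x)|}{|x|}.$$
Then (1) holds with $c_x,c_u,\eta\lesssim\max_g\mathcal E(g,\mathcal X)$. Conversely, (1) with $u=0$ implies $\min\{\eta,\sqrt2c_x\}\ge\|g-Sg\|_{L^\infty(\Omega)}$ for both entries of $g_0$.

**Assumption 1 (Kernel).** Let $k\ge1$ and $\sigma=k+3/2$. The kernel is $\Phi(x-x')$, where $\Phi$ is either the Wendland function $\Phi_{2,k}$ scaled to a support radius larger than $2\sqrt2$, or a Matérn function with native space $H^\sigma(\mathbb R^2)$.

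Assumption 1 is in force in Sections 3 and 4. At any scale, both kernels satisfy $\hat\Phi\asymp\langle\xi\rangle^{-2\sigma}$ and, near the origin,
$$\Phi(x)=\phi_0(|x|^2)+|x|^{2k+1}\phi_1(|x|^2),\qquad\phi_1(0)\ne0,\tag{2}$$
with smooth $\phi_0,\phi_1$; see [21]. Since $\|Sg\|_\sigma\lesssim\|g\|_\sigma$ and $H^\sigma\subset C^{k,1/2}$, the surrogates are uniformly Lipschitz, as [1] requires.

The *Padua grid* $\mathcal P_p$ consists of the origin and the points
$$\Big(\cos\frac{i\pi}{p},\ \cos\frac{j\pi}{p+1}\Big),\qquad0\le i\le p,\quad0\le j\le p+1,\quad i+j\text{ odd}.$$
It has $d\asymp p^2$ points.

For the second grid, let $b(x)$ be the distance to $\partial\Omega$ and $r(x)$ the distance to the nearest corner. For small $\varepsilon>0$, put
$$\rho_\varepsilon(x)=\sqrt{\varepsilon(b(x)+\varepsilon)},\qquad\varrho_\varepsilon(x)=\rho_\varepsilon(x)\,(r(x)+\varepsilon)^{1/3}\,(|x|+\varepsilon^{3/2})^{2/3}.\tag{3}$$

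> **Algorithm 1 (Graded grid $\mathcal G_\varepsilon$).**
> (1) Start with the square $\Omega$.
> (2) Quarter every square $Q$ with $\operatorname{diam}Q>\min_Q\varrho_\varepsilon$, until none is left.
> (3) Return the vertices of all squares.

The first factor in $\varrho_\varepsilon$ is the Chebyshev spacing. The Padua grid uses it only across an edge, whereas $\mathcal G_\varepsilon$ also uses it along the edge.

## 3. Pointwise error bounds

We first modify the kernel in a way that leaves all interpolants on $\Omega$ unchanged.

**Lemma 1.** $\Phi$ can be changed outside $\Omega-\Omega$ so that it is even and compactly supported, and $\hat\Phi$ is a positive classical symbol with expansion $\sum_{j\ge0}c_j|\xi|^{-2\sigma-2j}$, $c_0>0$.

**Proof.** In the Wendland case, take a radial cutoff $\chi$ that equals one near $\mathcal B_{2\sqrt2}(0)$ and is supported in the interior of $\operatorname{supp}\Phi$. By (2), $\widehat{\chi\Phi}$ has such an expansion with $c_0\ne0$. The coefficient $c_0$ depends on $\chi$ only through $\chi(0)$, so comparison with a positive definite cutoff gives $c_0>0$.

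Let $\psi_\tau$ be a radial mollifier of radius $\tau$ with $0\le\hat\psi_\tau\le1$. The function $\chi\Phi+\psi_\tau*((1-\chi)\Phi)$ differs from $\chi\Phi$ by a test function. Its transform is $\hat\psi_\tau\hat\Phi+(1-\hat\psi_\tau)\widehat{\chi\Phi}$. This is positive outside a disc independent of $\tau$, and also inside it when $\tau$ is small.

In the Matérn case, cut $\Phi$ off at a large radius. The discarded part tends to zero in the Schwartz space. □

From now on, $\Phi$ is as in Lemma 1. Let $L$ be the Fourier multiplier with symbol $1/\hat\Phi$. It is elliptic of order $2\sigma$, and its convolution kernel is $O(|x|^{-2-2\sigma})$ away from the origin. The native inner product on $H^\sigma$ is $\langle v,w\rangle=(Lv)(w)$.

The error operator $\Pi=I-S$ is the orthogonal projection onto $Z=\{v\in H^\sigma:v|_{\mathcal X}=0\}$. With $\gamma_z=\Pi\Phi(\cdot-z)$ we have $\Pi w(z)=\langle w,\gamma_z\rangle$. The power function $P(z)=\langle\gamma_z,\gamma_z\rangle^{1/2}$ is the norm of evaluation at $z$ on $Z$.

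Let $H_0=\{v\in H^\sigma:v|_\Omega=0\}$, in which $C_c^\infty(\mathbb R^2\setminus\Omega)$ is dense. Let $E$ be the orthogonal projection onto $H_0^\perp$. Then $Ew$ is the minimal extension of $w|_\Omega$, the distribution $LEw$ is supported in $\Omega$, and $\Pi w=\Pi Ew+(I-E)w$. We also use Stein's extension operator from $\Omega$, which is bounded on $L^\infty$ and on all $H^s$, $s\ge0$.

The sampling inequality [22], applied on a small square, provides $K\ge1$ with the following property. If $x\in\Omega$, $\rho\le1/K$ and $\operatorname{dist}(\cdot,\mathcal X)\le\rho$ on $D=\Omega\cap\mathcal B_{K\rho}(x)$, then
$$|\partial^\alpha v(x)|\lesssim\rho^{\sigma-1-|\alpha|}|v|_{\sigma,D}\qquad(v\in Z,\ |\alpha|\le k).\tag{4}$$
If the fill distance is at most $h\le1/K$, integration and interpolation give
$$\|v\|_{\sigma-s,\Omega}\lesssim h^s\|v\|_{\sigma,\Omega}\qquad(v\in Z,\ 0\le s\le\sigma).\tag{5}$$
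Finally, let $s\ge0$, let $\chi$ be a cutoff at scale $R\lesssim1$, and let the functions $v_i$ have disjoint supports. On $\mathbb R^2$ and on $\Omega$ we have
$$\|\chi v\|_s\lesssim\|v\|_s+R^{-s}\|v\|_0,\qquad\Big\|\sum v_i\Big\|_s^2\lesssim\sum\|v_i\|_s^2.\tag{6}$$
The first bound follows by scaling and the second from the Slobodeckij integral.

### Regularity of the minimal extension

The vector fields $D_j=\cos(\pi x_j/2)\,\partial_j$, $j=1,2$, have flows that preserve $\Omega$.

**Lemma 2.** Let $0<t<s\le1/2$. Then $\|Ew\|_{\sigma+t}\lesssim\|w\|_{\sigma+s}$. For smooth $w$, also $\|D_jEw\|_{\sigma+t}\lesssim\|w\|_{\sigma+3/2}$.

**Proof.** Since $Ew$ depends only on $w|_\Omega$, we may assume that $w$ is supported in $\mathcal B_2(0)$. Then $U=w-Ew\in H_0$ is supported in a fixed disc, and $\langle U,v\rangle=\langle w,v\rangle$ for $v\in H_0$.

Let $\|w\|_{\sigma+s}=1$ and suppose that $\|U\|_{\sigma+t'}\lesssim1$ for some $0\le t'<s$. This holds for $t'=0$. For $|a|\le1$ and $0<\tau\le1/2$, the function $V(x)=U((1-\tau)x+\tau a)$ lies in $H_0$ by convexity. Hence
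$$\langle V-U,V-U\rangle=\langle V,V\rangle-\langle U,U\rangle-2\langle w,V-U\rangle\lesssim\tau+\|V-U\|_{\sigma-s}\lesssim\tau^{s+t'},$$
where we used $|\xi\cdot\nabla\hat\Phi|\lesssim\hat\Phi$. Comparing $a$ with $0$ gives $\|U(\cdot+\tau a)-U\|_\sigma\lesssim\tau^{(s+t')/2}$. Thus $t'$ can be replaced by any exponent below $(s+t')/2$. Iteration proves the first claim.

Let $D=D_j$ have the flow $\varphi_\tau$. Since $LD+D^*L$ has order $2\sigma$, for $v\in H_0$ we have
$$\langle U\circ\varphi_\tau-U,v\rangle=\langle w,v\circ\varphi_{-\tau}-v\rangle+O(\tau)\|v\|_\sigma=O(\tau)\|v\|_\sigma.$$
Therefore $DU\in H_0$. Differentiating the identity $LU=Lw$ outside $\Omega$ shows
$$DU=(I-E)\big(Dw-L^{-1}[L,D]Ew\big).$$
The operator $L^{-1}[L,D]$ has order zero, so two applications of the first claim give the second. □

Tangential regularity spreads the singularity of $Eg$ evenly along the edges. To quantify this, put $\omega(z,R)=\min\{1,R/r(z)\}^{1/2}$. Since $r(x)\le r(z)+|z-x|$,
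$$\omega(z,|z-x|)^2\le2|z-x|/r(x).\tag{7}$$

**Lemma 3.** Let $0<t<1/2$, $\delta>0$, $U=g-Eg$ and $\operatorname{dist}(z,\Omega)\le R$. Let $v\in H^\sigma$ be such that $v|_\Omega$ is supported in $\mathcal B_R(z)$. Then
$$|\langle Eg,v\rangle|\lesssim\omega(z,R)\|v\|_{\sigma-t,\Omega},\tag{8}$$
$$|U(z)|\lesssim\omega(z,R)R^{\sigma+t-1}.\tag{9}$$
The constants depend on $g$ only through a factor $\|g\|_{\sigma+1+\delta}$.

**Proof.** Put $\mu=LEg$. By Lemma 2, $\mu$ and $D_j^*\mu$ are bounded functionals on $H^{\sigma-t}(\Omega)$. Moreover, $U$ and $D_jU$ lie in $H^{\sigma+t}\subset C^{\sigma+t-1}$ and vanish on $\Omega$. This proves both bounds without the factor $\omega$. We may therefore assume $R\le cr(z)$ with a small constant $c$.

Then one of the fields $D_j$ has length $\gtrsim r(z)$ on $\mathcal B_{CR}(z)$, for any fixed $C$. Let $\varphi_\tau$ be its flow. The images of this disc at times spaced by a suitable $\Delta\asymp R/r(z)$ are disjoint.

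For (8), put $\Gamma(\tau)=\mu(v\circ\varphi_\tau)$, so that $\Gamma'(\tau)=(D_j^*\mu)(v\circ\varphi_\tau)$. By (6) and duality,
$$\sum_i|\Gamma(\tau+i\Delta)|^2\lesssim\|g\|^2_{\sigma+1/2}\|v\|^2_{\sigma-t,\Omega},$$
where the sum runs over times in $[0,1]$. The same holds for $\Gamma'$ with $\|g\|_{\sigma+3/2}$. Integrate over $\tau\in[0,\Delta]$. The linear map $g\mapsto\Gamma$ then has norm $\lesssim\Delta^{1/2}\|v\|_{\sigma-t,\Omega}$ from $H^{\sigma+1/2}$ to $L^2(0,1)$ and from $H^{\sigma+3/2}$ to $H^1(0,1)$. Interpolation and the embedding $H^{1/2+\delta}(0,1)\subset C[0,1]$ bound $\Gamma(0)$ as claimed.

For (9), repeat the argument with $\Gamma(\tau)=U(\varphi_\tau z)$. The disc $\mathcal B_{CR}(\varphi_\tau z)$ contains a square in $\Omega$ of side $\asymp R$. The Bramble–Hilbert lemma therefore gives
$$|V(\varphi_\tau z)|\lesssim R^{\sigma+t-1}|V|_{\sigma+t,\mathcal B_{CR}(\varphi_\tau z)},\qquad V\in\{U,D_jU\}.$$
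Over disjoint discs, the squares of these seminorms sum to at most $C\|V\|_{\sigma+t}^2$. □

### Bounds up to the boundary and in the interior

The next result also covers points outside $\Omega$. These will matter because $L$ is nonlocal.

**Proposition 1.** Let $\delta>0$ and let $\mathcal X$ have fill distance at most $h\le1/K$. For $z\in\mathbb R^2$, put $\ell=h+\operatorname{dist}(z,\Omega)$. Put $\bar P=P(z)$ if $z\in\Omega$, and $\bar P=\ell^{\sigma-1}$ otherwise. Then
$$|\Pi g(z)|\lesssim h^{-\delta}\ell^{1/2}\omega(z,\ell)\,\bar P,\tag{10}$$
with the same dependence on $g$ as in Lemma 3.

Suppose that each point of $\mathcal Y\subseteq\mathcal X$ has distance at least $h$ from the other points of $\mathcal X$. Then the Lagrange functions $u_y$ of $\mathcal X$ satisfy
$$\sum_{y\in\mathcal Y}|u_y(z)|\lesssim h^{-\delta}(\ell/h)^{\sigma-1/2}.\tag{11}$$

**Proof.** Both left-hand sides vanish outside a fixed disc, so let $\ell\lesssim1$. Take $t<1/2$ close to $1/2$. Taylor expansion from the nearest point of $\Omega$ and (4) give $P(z)\lesssim\bar P\lesssim\ell^{\sigma-1}$.

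For $v\in Z$, Lemma 2 and (5) yield $|\langle Ew,v\rangle|\lesssim h^t\|w\|_{\sigma+1/2}\|v\|_\sigma$. Hence
$$\|\Pi Ew\|_\sigma\lesssim h^t\|w\|_{\sigma+1/2}.\tag{12}$$
The function $(I-E)w$ lies in $C^{\sigma+t-1}$ and vanishes on $\Omega$. Consequently $|\Pi w(z)|\lesssim\ell^t\bar P\|w\|_{\sigma+1/2}$ for all $w$, and by duality
$$\|\gamma_z\|_{\sigma-1/2}\lesssim\ell^t\bar P.\tag{13}$$

Now $\gamma_z=\Phi(\cdot-z)-\sum_{a\in\mathcal X}u_a(z)\Phi(\cdot-a)$. Let $w_j$ be the same combination of translates of the function $x_j\Phi(x)$. Then
$$w_j=(x_j-z_j)\gamma_z+\sum_{a\in\mathcal X}(a_j-z_j)u_a(z)\Phi(\cdot-a).\tag{14}$$
The first term vanishes on $\mathcal X$. Thus it equals $\Pi w_j$, and the sum equals $Sw_j$. Furthermore $\hat w_j=i(\partial_j\hat\Phi/\hat\Phi)\hat\gamma_z$, and this multiplier has order $-1$. Since $\Pi w_j=\Pi Ew_j$ on $\Omega$, (12) and (13) give
$$\|w_j\|_{\sigma+1/2}\lesssim\ell^t\bar P,\qquad\|(x_j-z_j)\gamma_z\|_{\sigma,\Omega}\lesssim(h\ell)^t\bar P.\tag{15}$$

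Take a dyadic partition of unity $\chi_R$ about $z$, with $R=\ell,2\ell,4\ell,\dots$. Here $\chi_R$ is supported in $\mathcal B_{2R}(z)$ and vanishes on $\mathcal B_{R/2}(z)$ for $R>\ell$. For these $R$, write
$$\chi_R\gamma_z=\sum_j\frac{\chi_R\,(x_j-z_j)}{|x-z|^2}\,(x_j-z_j)\gamma_z.$$
By (5), (6) and (15), $\|\chi_R\gamma_z\|_{\sigma,\Omega}\lesssim\ell^{2t}R^{-1}\bar P$. This also holds for $R=\ell$, because $\|\gamma_z\|_\sigma\lesssim\bar P$. Since $\chi_R\gamma_z\in Z$, (8) and (5) imply
$$|\Pi Eg(z)|=|\langle Eg,\gamma_z\rangle|\lesssim h^t\ell^{2t}\bar P\sum_R\frac{\omega(z,R)}R\lesssim\ell^{3t-1}\omega(z,\ell)\bar P.$$
Adding (9) when $z\notin\Omega$ proves (10).

For (11), let $\beta=\sum_{y\in\mathcal Y}\alpha_y\beta_y$ with $\sum\alpha_y^2=1$. Here $\beta_y$ is a cutoff at scale $h$, supported in $\mathcal B_{h/3}(y)$, with $\beta_y(y)=1$. By (6), $\|\beta\|_s\lesssim h^{1-s}$. Pairing $Sw_j=Ew_j-\Pi Ew_j$ with $\beta$ gives
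$$\Big|\sum_y\alpha_y(y_j-z_j)u_y(z)\Big|\lesssim\|w_j\|_{\sigma+1/2}\big(\|\beta\|_{\sigma-t}+h^t\|\beta\|_\sigma\big)\lesssim(h\ell)^t(\ell/h)^{\sigma-1}.$$
Also $|\sum_y\alpha_yu_y(z)|=|\beta(z)-\langle\beta,\gamma_z\rangle|\lesssim(\ell/h)^{\sigma-1}$. Therefore
$$\Big(\sum_y(h+|y-z|)^2u_y(z)^2\Big)^{1/2}\lesssim(h\ell)^t(\ell/h)^{\sigma-1}.$$
Since $\sum_y(h+|y-z|)^{-2}\lesssim h^{-2}\log(2/h)$, the Cauchy–Schwarz inequality gives (11). □

**Proposition 2 (Interior bound).** Let $\mathcal B_{2R}(x)\subset\Omega$, and let $\operatorname{dist}(\cdot,\mathcal X)\le\rho\le R/K$ on this disc. Put $e=\Pi g$. For every $J\in\mathbb N$,
$$|e(x)|\lesssim P(x)\big[R\rho^\sigma\Theta+(\rho/R)^JR^{-\sigma}\big],\qquad\Theta=1+\int_{\mathbb R^2}\frac{|e(z)|\,dz}{(R+|z-x|)^{2+2\sigma}}.$$

**Proof.** Take cutoffs $\chi_0,\dots,\chi_J$ at scale $R$, supported in $\mathcal B_R(x)$. Choose them so that $\chi_J(x)=1$ and $\chi_i=1$ on a $cR$-neighbourhood of $\operatorname{supp}\chi_{i+1}$. The functions $e_i=\chi_ie$ lie in $Z$. As in (5), $\|e_i\|_{\sigma-s}\lesssim\rho^s\|e_i\|_\sigma$ for $0\le s\le\sigma$.

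With $v=\chi_{i+1}e_{i+1}\in Z$ we have $\langle e,v\rangle=\langle g,v\rangle$, and hence
$$\langle e_{i+1},e_{i+1}\rangle=\langle g,v\rangle-\langle(1-\chi_i)e,v\rangle+([L,\chi_{i+1}]e_i)(e_{i+1}).$$
By the boundedness of $Lg$ and the kernel bound for $L$, the first two terms are $\lesssim\Theta\|v\|_{L^1}\lesssim\Theta R\rho^\sigma\|e_{i+1}\|_\sigma$.

The values of the symbol of $L$ at $\xi$ and $\xi'$ differ by at most
$$C|\xi-\xi'|(1+R|\xi-\xi'|)^{2\sigma}(R^{-1}+|\xi'|)^\sigma(R^{-1}+|\xi|)^{\sigma-1}.$$
Young's inequality therefore bounds the commutator term by $C(\rho/R)\|e_i\|_\sigma\|e_{i+1}\|_\sigma$. Thus
$$\|e_{i+1}\|_\sigma\lesssim R\rho^\sigma\Theta+(\rho/R)\|e_i\|_\sigma.$$
Iterate from $\|e_0\|_\sigma\lesssim R^{-\sigma}$ and use $|e(x)|\lesssim P(x)\|e_J\|_\sigma$. □

## 4. Convergence orders

Both grids satisfy $\operatorname{dist}(\cdot,\mathcal X)\lesssim\varrho$ for a uniformly small function $\varrho$ with
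$$\varrho(x')\lesssim\varrho(x)\big(1+|x'-x|/\varrho(x)\big)^{5/6}.\tag{16}$$
Since $5/6<1$, (4) then applies at every $x\in\Omega$ with $\rho=C\varrho(x)$ for a large constant $C$.

**Theorem 1 (Padua grid).** Let Assumption 1 hold. For smooth $g$ and every $\delta>0$,
$$\mathcal E(g,\mathcal P_p)\lesssim d^{-\sigma/2+\delta}.$$

**Proof.** It suffices to consider large $p$. The fill distance is $h\asymp1/p$. Near $x$, the spacing in the $j$-th coordinate is $\lesssim h(1-x_j^2+h^2)^{1/2}$. Since $1-|x_j|\le r(x)$, we may take $\varrho=h(r+h^2)^{1/2}$, which satisfies (16). Hence $P\lesssim\varrho^{\sigma-1}$, and (10) gives
$$|\Pi g|\lesssim h^{1-\delta}(r+h)^{-1/2}P\lesssim h^{\sigma-\delta}(r+h)^{(\sigma-2)/2}\lesssim h^{\sigma-\delta}\quad\text{on }\Omega.\tag{17}$$

For $|x|\le1/4$, apply Proposition 2 with $R=1/4$, $\rho=h$ and $J\ge\sigma$. Here $\Theta\lesssim1$, and $P(x)\lesssim|x|$ because $0\in\mathcal X$. Thus $|\Pi g(x)|\lesssim h^\sigma|x|$. □

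For a uniform grid, (10) gives $h^{\sigma-\delta}(r+h)^{-1/2}$. Away from the corners, it therefore satisfies the same bound as the Padua grid. Refinement along the edges doubles the exponent.

**Theorem 2 (Graded grid).** Let Assumption 1 hold. The grid $\mathcal G_\varepsilon$ has $d\lesssim\varepsilon^{-1}\log(1/\varepsilon)$ points. For smooth $g$ and every $\delta>0$,
$$\mathcal E(g,\mathcal G_\varepsilon)\lesssim d^{-\sigma+\delta}.$$

**Proof.** *Step 1: The grid.* We have $\varrho_\varepsilon\le2\rho_\varepsilon$ and
$$\varrho_\varepsilon\lesssim\min\{b+\varepsilon,\ r+\varepsilon,\ |x|+\varepsilon^{3/2}\}.$$
Thus $\varrho_\varepsilon$ is Lipschitz, uniformly in $\varepsilon$. It also satisfies (16). Indeed, for $|x|\ge1/2$ only the first two factors in (3) can grow by an unbounded ratio, and for $|x|\le1/2$ only the third can.

Each final square of Algorithm 1 has diameter comparable to the values of $\varrho_\varepsilon$ on it. Hence $d\lesssim\int_\Omega\varrho_\varepsilon^{-2}$. This is $\lesssim\varepsilon^{-1}\log(1/\varepsilon)$, because $r^{-2/3}$ is uniformly integrable along lines parallel to an edge and $|x|^{-4/3}$ is integrable on $\Omega$.

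Next we claim
$$P(x)\lesssim\rho_\varepsilon(x)^{\sigma-1}(r(x)+\varepsilon)^{1/2}|x|.\tag{18}$$
For $|x|\ge\varepsilon^{3/2}$, this follows from $P\lesssim\varrho_\varepsilon^{\sigma-1}$ and $\sigma-1\ge3/2$. For smaller $x$, the gradient bound in (4) gives $P(x)\lesssim\varepsilon^{3(\sigma-2)/2}|x|\le\varepsilon^{(\sigma-1)/2}|x|$.

*Step 2: Comparison with a finer grid.* Fix $0<\delta<1/8$, let $\varepsilon$ be small, and put
$$\lambda=\varepsilon^{-\delta},\qquad h=\lambda^2\varepsilon,\qquad e=\Pi g,\qquad \mathcal I=\{x\in\Omega:2\rho_\varepsilon(x)\ge h\},\qquad M=\max_{\mathcal I}|e|.$$
Let $\mathcal Y\subset\Omega$ be a maximal set of points at distance at least $h$ from each other and from $\mathcal G_\varepsilon$. Then $\mathcal Y\subset\mathcal I$, and $\mathcal X'=\mathcal G_\varepsilon\cup\mathcal Y$ has fill distance at most $h$.

Let $\Pi'$ and $u'_y$ be the error operator and the Lagrange functions of $\mathcal X'$. Then $e=\Pi'g+\sum_{y\in\mathcal Y}e(y)u'_y$. Proposition 1 for $\mathcal X'$ gives
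$$|e(z)|\lesssim\lambda\big[\ell^{1/2}\omega(z,\ell)\bar P+(\ell/h)^{\sigma-1/2}M\big].\tag{19}$$
Adding points decreases the power function, so (18) yields $\bar P\lesssim h^{\sigma-1}(r+\varepsilon)^{1/2}$ on $\Omega\setminus\mathcal I$. Consequently
$$\|e\|_{L^\infty(\Omega)}\lesssim\lambda(h^\sigma+M).\tag{20}$$

*Step 3: The interior.* Let $x\in\mathcal I$, and abbreviate $b=b(x)$, $r=r(x)$ and $\rho=\rho_\varepsilon(x)$. Then $r\ge b\ge h$, $\rho^2\asymp\varepsilon b$ and $\rho\lesssim\lambda^{-2}b$. Proposition 2 applies with $R=\lambda\rho$ and with $3\rho$ in place of $\rho$.

For $z\notin\Omega$, the distance $s=|z-x|$ satisfies $s\ge b$ and $\ell\le2s$. By (19) and (7),
$$|e(z)|\lesssim\lambda\big[s^\sigma r^{-1/2}+(s/h)^\sigma M\big].$$
We insert this bound and (20) into $\Theta$ and obtain
$$\rho^{2\sigma}\Theta\lesssim\lambda\big[\varepsilon^\sigma r^{-1/2}+(\varepsilon/h)^\sigma M+\lambda^{-2\sigma}(h^\sigma+M)\big]\lesssim\lambda\big[\varepsilon^\sigma r^{-1/2}+\lambda^{-2\sigma}M\big].$$
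With $J\ge2\sigma/\delta$, Proposition 2 and (18) now give
$$|e(x)|\lesssim|x|\big(\lambda^2\varepsilon^\sigma+\lambda^{2-2\sigma}M\big)\qquad(x\in\mathcal I).$$
Take the maximum over $\mathcal I$. Since $\lambda^{2-2\sigma}\to0$, the last term is absorbed. Hence $M\lesssim\lambda^2\varepsilon^\sigma$, and $|e(x)|\lesssim\lambda^2\varepsilon^\sigma|x|$ on $\mathcal I$.

On $\Omega\setminus\mathcal I$ we have $|x|\ge1/2$, and (20) gives $|e|\lesssim\lambda^{2\sigma+1}\varepsilon^\sigma$. Thus $\mathcal E\lesssim\varepsilon^{\sigma-(2\sigma+1)\delta}$. As $\delta$ was arbitrary, the bound on $d$ completes the proof. □

One lower bound shows that both exponents are sharp. Let $q(\mathcal X)$ be the number of distinct first coordinates in $\mathcal X$. Always $q\le d$, while $q\lesssim\sqrt d$ for Padua grids and for $p\times p$ tensor grids with arbitrary nodes.

**Theorem 3 (Lower bound).** Let Assumption 1 hold. There is a smooth $g_*$ with $g_*(0)=0$ and the following property. For every smooth $\tilde g$ and almost every $\theta\in\mathbb R$, the function $g=\tilde g+\theta g_*$ satisfies, for every $\delta>0$,
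$$\|g-S_{\mathcal X}g\|_{L^\infty(\Omega)}\gtrsim q(\mathcal X)^{-\sigma-\delta}\qquad\text{for all grids }\mathcal X\subset\Omega.$$

**Proof.** *Step 1: From the native norm to the maximum norm.* Let $g$ be smooth and $0<t<1/2$. Put $\mu=LEg$ and $A=\|\Pi Eg\|_\sigma$. We have $\mu=Lg-LU$ with $U=g-Eg$. In the interior of $\Omega$, (9), (7) and the kernel bound for $L$ therefore give
$$|\mu|\lesssim r^{-1/2}b^{t-1/2-\sigma}.$$

Let $\mu_\tau$ be a mollification of $\mu$ with radius $\tau\le1$. The integral of $|\mu_\tau|$ over $\{x\in\Omega:b\ge2\tau\}$ is $\lesssim\tau^{t+1/2-\sigma}$. The rest of its support has area $O(\tau)$, and $\|\mu_\tau\|_0\lesssim\tau^{t-\sigma}$ because $\mu\in H^{t-\sigma}$. Thus
$$\|\mu_\tau\|_{L^1}\lesssim\tau^{t+1/2-\sigma},\qquad\|\mu-\mu_\tau\|_{-\sigma}\lesssim\tau^t.$$
Let $\tilde e$ be the Stein extension of $\Pi g|_\Omega=\Pi Eg|_\Omega$. Then
$$A^2\asymp\mu(\tilde e)\lesssim\tau^{t+1/2-\sigma}\|\Pi g\|_{L^\infty(\Omega)}+\tau^tA.$$
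Choosing $\tau^t=cA$ with small $c$ yields
$$\|\Pi g\|_{L^\infty(\Omega)}\gtrsim A^{1+(\sigma-1/2)/t}.\tag{21}$$
The exponent tends to $2\sigma$ as $t\to1/2$.

*Step 2: Construction of $g_*$.* Put $y=1+x_2$, and take $\chi\in C_c^\infty(-1,1)$ equal to one on $[-\frac12,\frac12]$. Define
$$\mu_*=\chi(x_1)\chi(y)\,y_+^{-\sigma},$$
where $y_+^{-\sigma}$ is the finite-part distribution. It exists since $\sigma\notin\mathbb N$. For $|\xi_2|\ge1$, the transform of $\chi(y)y_+^{-\sigma}$ is $c(i\xi_2)^{\sigma-1}$ up to a rapidly decreasing term. Hence $\mu_*\in H^{-\sigma}$, and it is supported in $\Omega$.

Expand the symbol of Lemma 1 in the powers $|\xi_2|^{-2\sigma-2j}$. The coefficients and remainders grow polynomially in $\xi_1$, which the factor $\hat\chi(\xi_1)$ absorbs. Each term contributes
$$|\xi_2|^{-2\sigma-2j}(i\xi_2)^{\sigma-1}=\pm(-i\xi_2)^{-\sigma-1-2j}.$$
At high frequencies this is the transform of a multiple of $y_-^{\sigma+2j}$, which vanishes on $\Omega$. The remainder is as smooth as we wish. Therefore $\Phi*\mu_*$ agrees on $\Omega$ with a smooth function $g_*$, and $LEg_*=\mu_*$. Adding to $\mu_*$ a test function supported near the origin achieves $g_*(0)=0$.

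*Step 3: Empty squares.* For large $N=2^i$, place $N$ adjacent open squares of side $1/N$ in $\Omega$ along the part $|x_1|\le\frac12$ of the lower edge. Rescaling a fixed nonnegative bump gives functions $\beta_j$, supported in these squares, with $\|\beta_j\|_\sigma\lesssim1$ and $\mu_*(\beta_j)=1/N$. For $g=\tilde g+\theta g_*$ we then have $\mu(\beta_j)=(\theta+a_{N,j})/N$, where $a_{N,j}$ does not depend on $\theta$.

The set of $\theta$ for which $|\theta+a_{N,j}|\le i^{-2}$ for more than $N/4$ indices $j$ has measure at most $8i^{-2}$. By the Borel–Cantelli lemma, almost every $\theta$ avoids these sets for all $N\ge N_0(\theta)$. Fix such a $\theta$.

Given $\mathcal X$, take the least $N=2^i\ge\max\{2q(\mathcal X),N_0\}$. At least $N/4$ of the squares contain no grid point and satisfy $|\theta+a_{N,j}|>i^{-2}$. A signed sum $v$ of their bumps lies in $Z$, with $\|v\|_\sigma\lesssim N^{1/2}$ and $\mu(v)\ge i^{-2}/4$. Since $\mu(v)=\langle\Pi Eg,v\rangle$, we get $A\gtrsim N^{-1/2}i^{-2}$. Now (21) proves the claim. □

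Theorems 1–3 and the observations after (1) determine the amount of data that the error assumption of [1] requires.

**Corollary 1 (Data requirements).** Let Assumption 1 hold and let $\delta>0$. As $\tau\to0$, the bounds (1) with $c_x,c_u,\eta\le\tau$ are achieved by graded grids with $O(\tau^{-1/\sigma-\delta})$ points and by Padua grids with $O(\tau^{-2/\sigma-\delta})$ points.

Suppose that an entry of $g_0$ satisfies the conclusion of Theorem 3. Then every grid that achieves these bounds has $d\gtrsim\tau^{-1/\sigma+\delta}$. Every Padua grid that does so has $d\gtrsim\tau^{-2/\sigma+\delta}$, as does every $p\times p$ tensor grid with the origin added.

The lower bounds concern the accuracy (1) on all of $\Omega$. A particular MPC closed loop may be stable with a less accurate surrogate.

## 5. The Padua grid for arbitrary support radii

The van der Pol simulation in [1] uses a support radius smaller than the diameter of the domain, so Assumption 1 does not cover its kernel. The two results of this section do. The first extends the uniform bound (17), though not the proportional one.

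**Proposition 3.** For a Wendland kernel $\Psi$ of degree $k\ge1$ and any support radius, the interpolant of a smooth $g$ on $\mathcal P_p$ has uniform error $\lesssim d^{-\sigma/2+\delta}$ on $\Omega$, for every $\delta>0$.

**Proof.** The construction in Lemma 1, with a narrower cutoff, gives $\Psi=\Phi+\Phi_1$, where Section 3 applies to $\Phi$. The only singularity of $\Phi_1$ has the form $(R_0-|x|)_+^{2k+2}$ at the support radius $R_0$. By stationary phase, $|\hat\Phi_1|\lesssim\langle\xi\rangle^{-2\sigma-1/2}$.

Let $\Psi*\mu$ be the minimal extension of $g$ for the kernel $\Psi$, and let $\Psi*\nu$ be the interpolant. Then $\Phi*\mu=E(g-\Phi_1*\mu)$, so Lemma 2 gives $\mu\in H^{t-\sigma}$ for $t<1/2$. As in (12), $\|\mu-\nu\|_{-\sigma}\lesssim h^t$, where $h\asymp1/p$.

The error $g-\Psi*\nu$ equals $\Pi(g-\Phi_1*\nu)$. Split $g-\Phi_1*\mu\in H^{\sigma+1/2+t}$ at frequency $1/h$. This gives $g-\Phi_1*\nu=w+w'$ with smooth $w$ and
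$$\|w\|_{\sigma+1+\delta}\lesssim h^{t-1/2-\delta},\qquad\|w'\|_{\sigma+1/2}\lesssim h^t.$$
Apply (10) to $w$, cut off outside $\Omega$, and (12) to $w'$. On $\Omega$, the error is then $\lesssim h^{2t-2\delta}(r+h)^{-1/2}P$. Conclude as in (17), with $t$ close to $1/2$. □

The second result concerns inexact values on the grid, such as those caused by a positive cluster radius. Their worst amplification is the Lebesgue constant
$$\Lambda(\mathcal X)=\sup\{\|S_{\mathcal X}v\|_{L^\infty(\Omega)}:\ |v|\le1\text{ on }\mathcal X\}.$$
For polynomial interpolation at the Padua points it is $O(\log^2p)$ [5].

**Theorem 4 (Lebesgue constant).** For a Wendland kernel $\Psi$ of degree $k\ge1$ and any support radius,
$$\Lambda(\mathcal P_p)\gtrsim p^k\asymp d^{k/2}.$$

**Proof.** Write $\Psi=\Psi_0+|x|^{2k+1}\psi$ with $\psi\in C_c^\infty$ and $\psi(0)\ne0$. The form of the singularity at the support radius gives $\Psi_0\in H^{2k+9/4}$.

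Let $h=1/p$ be small. Choose a column $x_1=a$ of the grid with $\frac14\le a\le\frac34$, and put $x^\circ=(a,-1)$. Its lowest $k+2$ points $a_i$ lie within $O(h^2)$ of $x^\circ$ and have mutual distances $\asymp h^2$.

Let $Tv=\sum_i\alpha_iv(\cdot-a_i)$ be the divided difference of order $k+1$ at these points. Normalize it so that $Tv$ is an average of translates of $\partial_2^{k+1}v$ over the segment containing them. Its Fourier multiplier is
$$\lesssim\min\{|\xi|,h^{-2}\}^{k+1}\le h^{-1/2}|\xi|^{k+3/4}.$$
Put
$$V_0=T\Psi_0,\qquad V_1=T(|x|^{2k+1}\psi),\qquad V_2=T(x_2^{2k+1}\psi).$$
Then $\|V_0\|_\sigma\lesssim h^{-1/2}$.

Let $\chi$ be a cutoff at scale $h$ that equals one on $\mathcal B_{ch}(x^\circ)$ and is supported in $\mathcal B_{2ch}(x^\circ)$. For small $c$, this support meets no other column. Put $v=\chi(V_1-V_2)$. On the chosen column, $V_1=V_2$ at and above the highest $a_i$. At the other $k+1$ points both functions are $O(h^{2k})$. Hence $\max_{\mathcal X}|v|\lesssim h^{2k}$.

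Since $V_0+V_1=T\Psi$ is its own interpolant,
$$Sv=V_1+V_0-S(V_0+W),\qquad W=(1-\chi)V_1+\chi V_2.$$
We have $|\partial^\alpha W(x)|\lesssim(h+|x-x^\circ|)^{k-|\alpha|}$. A dyadic piece of $W$ at scale $R\ge h$ therefore has $H^\sigma$ norm $\lesssim R^{-1/2}$, so $\|W\|_\sigma\lesssim h^{-1/2}$. It follows that $Sv-V_1$ has $C^{k,1/2}$ norm $O(h^{-1/2})$.

Consider the half-disc $\Omega\cap\mathcal B_{\kappa h}(x^\circ)$ with $0<\kappa<1$. On it, $Sv-V_1$ is within $C\kappa^{k+1/2}h^k$ of a polynomial of degree at most $k$. Moreover,
$$V_1=\psi(0)H(\cdot-x^\circ)+O(h^{k+1}),\qquad H=\partial_2^{k+1}|x|^{2k+1}.$$
The function $H$ is homogeneous of degree $k$. It equals $|x|$ times a nonzero rational function, so it is not a polynomial on any open set. Its distance on the half-disc from the polynomials of degree at most $k$ is thus a positive constant times $(\kappa h)^k$. Consequently
$$\|Sv\|_{L^\infty(\Omega)}\ge(c'-C\kappa^{1/2})(\kappa h)^k-Ch^{k+1}$$
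with $c'>0$. For a small fixed $\kappa$ this is $\gtrsim h^k$, and so $\Lambda\gtrsim h^{-k}$. □

For comparison, under Assumption 1, (11) gives $\Lambda\lesssim d^{\delta}$ for uniform grids and every $\delta>0$. With a wide Wendland kernel, the Padua grid is thus the less stable of the two.

## 6. Conclusions and outlook

For smooth systems on a square, exact samples and wide Wendland or Matérn kernels, the Padua grid attains the error exponent $\sigma/2$. For a prevalent set of systems this exponent is exact, and the best exponent over all grids is $\sigma$. It is attained by refining along the edges as well as across them. Up to an arbitrarily small loss in the exponent, the number of points needed for the error bounds of [1] then drops to its square root. The small Lebesgue constant of the Padua points does not carry over from polynomials to Wendland kernels.

We have not determined the optimal order for narrow Wendland kernels or in higher dimensions. The two-projection kEDMD surrogate and positive cluster radii would require a bound on the Lebesgue constant of the graded grid. It also remains open whether uniform grids actually lose order at the corners.
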